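# Nearly Optimal Message Complexity of Decentralized Convex Composite Optimization on Every Static Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n$ agents minimizes the average of private convex functions $s_i+r_i$ over a ball of radius $R$. Each $s_i$ has an $L$-Lipschitz gradient, and each $r_i$ is $M$-Lipschitz and has a computable proximal map. We ask how many messages must cross the links, in total, to reach expected error $\epsilon$. For every static, connected, undirected graph, we show that $n$ plus this number equals**

$$n+\kappa_{\rm s}\sqrt{LR^2/\epsilon}+\kappa_{\rm r}MR/\epsilon$$

**up to a factor $O(\log^{7/2}n)$, where $\kappa_{\rm s}$ and $\kappa_{\rm r}$ are explicit covering parameters of the graph.**

The lower bound holds for randomized algorithms with messages of any size, provided that the number of steps and the norms of the oracle queries are bounded independently of the dimension. The upper bound is attained by an accelerated method with logarithmically many snapshots. It sends one vector per message and requires a known graph, a shared random seed, and one coordinating agent. On a square grid both parameters have order $\sqrt n$, as they do on the complete graph. In the same model, a fixed communication schedule needs coefficients of order $n$ on every graph.

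***Index Terms*—Decentralized optimization, composite objective, message complexity, variance reduction, lower bounds**

## I. Introduction

Let $n\ge2$ agents be the vertices of a static, connected, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. They wish to solve

$$\min_{x\in X}\ \bar f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i:=s_i+r_i,\qquad X:=\{x\in\mathbb R^p:\|x\|\le R\}.\tag{1}$$

Only agent $i$ can access the convex functions $s_i$ and $r_i$. The first has an $L$-Lipschitz gradient. The second is $M$-Lipschitz and is used through its proximal map. Geometric medians, hinge-loss classification, sparse regression, and distance penalties for private constraints all have this form.

When every transmission consumes energy or bandwidth, a natural measure of cost is the total number of messages. This paper determines that number on each individual graph, for dimension-independent algorithms, up to an additive $n$ and a polylogarithmic factor.

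### A. Background and Prior Art

Shi, Ling, Wu, and Yin [1] introduced PG-EXTRA, which handles private nonsmooth terms with a fixed step size and sends $2|\mathcal E|$ vectors per iteration. They left acceleration and randomized steps as open directions. Later proximal-gradient methods include [2], [3].

Much of the subsequent complexity theory counts *rounds*, in which all links may be used. For Lipschitz objectives, $O(\sqrt\chi\,MR/\epsilon)$ rounds suffice, where $\chi$ is the condition number of the gossip matrix. This is optimal on suitably chosen graphs [4]; see also [5], and [6] for time-varying networks. The resulting message bound is $O(|\mathcal E|\sqrt\chi\,MR/\epsilon)$. Token methods [7], [8], randomized edge activation [9], and multi-timescale updates [10] reduce the use of links. Total communication has also been studied for optimization in the coordinator and blackboard models [11], and for discrete problems on general graphs [12]. We know of no earlier matching message bounds for (1) on general graphs.

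The closest result is that of Woodworth and Srebro [13], who count oracle calls for a sum of $n$ functions without a network. For Lipschitz terms and small $\epsilon$, deterministic methods need order $nMR/\epsilon$ calls, and randomized methods need order $\sqrt n\,MR/\epsilon$. Their randomized upper bound combines Moreau smoothing with Katyusha [14].

Routing can erase this gain. On a square grid, the coefficient of $MR/\epsilon$ in the message count is $n^{3/2}$ for [4], and $n$ for exact aggregation over a spanning tree. It is again $n$ for Katyusha, because a random agent is about $\sqrt n$ hops away. Minibatches help, since $b$ agents can be connected with $O(\sqrt{nb})$ links. Balancing this cost against one full gradient every $b$ iterations gives $\min_b(\sqrt{nb}+n/b)\asymp n^{2/3}$. We show that the correct exponent is $1/2$.

Our method borrows the pull toward a snapshot from [14], random refreshes from [15], nested gradient estimators from the nonconvex method [16], an anchored projection step from [17], and decreasing smoothing from [18]. The new step is an accelerated analysis that tolerates persistent errors on all time scales without losing a constant factor at each scale. Our lower bounds adapt the chains and hidden directions of [13], [19] to the geometry of the given graph.

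### B. Paper Organization and Contributions

Write $m(C)=|C|/n$ for $C\subseteq\mathcal V$. For $\rho>0$, a *$\rho$-partition* divides $\mathcal V$ into blocks $C_0,C_1,\ldots$ such that two vertices in the same block have distance less than $\rho$ in $\mathcal G$. For $a\in\{\frac12,\frac23\}$, let

$$H_a(\rho)=\min_{\rho\text{-partitions}}\ \sum_{j\ge1}m(C_j)^a.$$

The block $C_0$ is not charged. Define

$$\kappa_{\rm s}=\max_{\rho>0}\rho\,H_{1/2}(\rho),\qquad \kappa_{\rm r}=\max_{\rho>0}\rho\,H_{2/3}(\rho)^{3/2}.\tag{2}$$

Both maxima are attained at integers between $1$ and the diameter.

Let $N^*(\epsilon)$ be the optimal expected number of messages in the dimension-independent oracle model of Section II-A. Our main result, Theorems 2 and 3, is

$$c\,\Upsilon\ \le\ n+N^*(\epsilon)\ \le\ C\,\Upsilon\log^{7/2}n,\qquad \Upsilon:=n+\kappa_{\rm s}\sqrt{\frac{LR^2}{\epsilon}}+\kappa_{\rm r}\frac{MR}{\epsilon},\tag{3}$$

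with universal constants $c,C>0$.

Section II develops the algorithm, and Section III proves the upper bound. Section IV proves the lower bound and shows that fixed schedules cannot beat spanning-tree aggregation by more than a constant factor and an additive $O(n)$. Section V evaluates (2) for several networks.

### C. Notation

Graph distance is $d(\cdot,\cdot)$, the diameter is $D$, and $B(v,\rho)=\{v':d(v,v')<\rho\}$. We set

$$J=\lceil\log_2 n\rceil,\qquad \omega=\sqrt{LR^2/\epsilon}+MR/\epsilon.$$

The *error* of $x\in X$ is $\bar f(x)-\min_X\bar f$. Projection onto $X$ is $\mathcal P_X$. All hidden constants are universal.

The minimizer and minimum value of $r(\cdot)+\frac1{2\lambda}\|\cdot-x\|^2$ are denoted by $\operatorname{prox}_{\lambda r}(x)$ and $r^\lambda(x)$. For convex $M$-Lipschitz $r$, the following facts are standard [20]: $r^\lambda$ is convex, its gradient $(x-\operatorname{prox}_{\lambda r}(x))/\lambda$ is $1/\lambda$-Lipschitz, and

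$$r-\lambda M^2/2\le r^\lambda\le r.\tag{4}$$

## II. Algorithm Development

### A. Assumptions and Communication Model

**Assumption 1 (Objectives).** *Each $s_i:\mathbb R^p\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and each $r_i:\mathbb R^p\to\mathbb R$ is convex and $M$-Lipschitz. Here $L,M\ge0$, $L+M>0$, and $R,\epsilon>0$.*

All agents know the graph, these parameters, and a shared random seed. An execution is a list of actions of three kinds.

1. *Query.* An agent $i$ chooses $x\in\mathbb R^p$ and $\lambda>0$. It receives the values and subdifferentials of $s_i$ and $r_i$ at $x$, together with $\operatorname{prox}_{\lambda r_i}(x)$ and $\operatorname{prox}_{\lambda f_i}(x)$.
2. *Message.* An agent sends arbitrary data to one neighbor.
3. *Output.* An agent returns a point of $X$, ending the execution.

The content of an action may depend on the public information, the list of actions so far, and the answers and messages that the acting agent has received. The rule selecting the next action is unrestricted and may even depend on all the functions.

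An algorithm has *budget* $Q$ if it takes at most $Q$ actions and its query points have norm at most $QR$. We define $N^*(\epsilon)$ as the infimum of the numbers $N$ with the following property: there is a $Q$ such that, in every dimension, some algorithm with budget $Q$ has expected error at most $\epsilon$ and sends at most $N$ messages in expectation, on every instance satisfying Assumption 1.

The budget may be arbitrarily large, but it cannot grow with $p$. Our algorithm uses much less freedom than the model allows. Each of its messages is one vector in $\mathbb R^p$, and its list of actions is determined by the seed.

### B. Proposed Algorithm: Multilevel Snapshots

Consider first a finite sum $F=\sum_\nu F_\nu$. Each $F_\nu$ is convex on $\mathbb R^p$ with a $\Lambda\pi_\nu$-Lipschitz gradient, where $\Lambda>0$ and $\pi$ is a probability vector. Define

$$\Delta_b(x,y)=\frac1b\sum_{t=1}^b\frac{\nabla F_{\nu_t}(x)-\nabla F_{\nu_t}(y)}{\pi_{\nu_t}},$$

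where fresh independent indices $\nu_t\sim\pi$ are drawn at each use. Terms with $\pi_\nu=0$ are affine, so $\mathbb E\Delta_b(x,y)=\nabla F(x)-\nabla F(y)$.

The method stores triples $(y_\ell,z_\ell,h_\ell)$ for $\ell=0,\ldots,J$. The pair $(y_\ell,z_\ell)$ is a past state of an accelerated iteration, and $h_\ell$ estimates $\nabla F(y_\ell)$. The mixing weights and batch sizes are

$$\theta_\ell=\frac{2^{-\ell}}{2J}\quad(1\le\ell\le J),\qquad \theta_0=1-\sum_{\ell\ge1}\theta_\ell,\qquad b_\ell=16J^24^\ell\quad(0\le\ell<J).$$

**Algorithm 1: Multilevel snapshot method**

Given $y^0\in X$ and an integer $T\ge24$, set $\tau=12/T$ and $\alpha=1/(4\Lambda\tau)$. Initialize every triple to $(y^0,y^0,\nabla F(y^0))$. Repeat $T$ times:

1. Set $\bar y=\sum_\ell\theta_\ell y_\ell$, $\bar z=\sum_\ell\theta_\ell z_\ell$, and $x=(1-\tau)\bar y+\tau\bar z$.
2. Set $g=h_0+\Delta_{b_0}(x,y_0)$.
3. Set $z^+=\mathcal P_X(\bar z-\alpha g)$ and $y^+=(1-\tau)\bar y+\tau z^+$.
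4. Independently draw $\ell^*\in\{0,\ldots,J\}$ with $\Pr(\ell^*\ge\ell)=2^{-\ell}$ for $0\le\ell\le J$.
5. If $\ell^*<J$, set $h^+=h_{\ell^*+1}+\Delta_{b_{\ell^*}}(y^+,y_{\ell^*+1})$. Otherwise set $h^+=\nabla F(y^+)$.
6. Replace the triples with $\ell\le\ell^*$ by $(y^+,z^+,h^+)$.

Return the average $\hat y$ of the $T$ points $y^+$.

Up to logarithms, a batch of size $b$ is used once every $\sqrt b$ iterations. We will show that reaching a batch costs $\sqrt b$ times a graph-dependent factor, so all levels obey the same cost bound.

### C. Implementation on the Network

Choose a root $o$ that minimizes the smallest integer $t$ for which more than $n/2$ vertices lie within distance $t$ of $o$. For $a\in\{\frac12,\frac23\}$ and $0\le k<J$, take a partition attaining $H_a(2^{k-1})$. Remove $B(o,2^k)$ from every block and discard empty blocks. Call the resulting partition of $\mathcal V\setminus B(o,2^k)$ $\mathcal Q_{a,k}$.

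Agents that are expensive to reach receive more smoothing. Put

$$Z_k=\sum_{C\in\mathcal Q_{2/3,k}}m(C)^{2/3},\qquad w_i=1+\frac1J\sum_{k=0}^{J-1}\ \sum_{C\in\mathcal Q_{2/3,k}:\ i\in C}\frac{m(C)^{-1/3}}{Z_k}.$$

Then $w_i\ge1$ and $\frac1n\sum_iw_i\le2$. For $\delta>0$, set

$$\lambda_i=\frac{\delta w_i}{M^2},\qquad F^\delta=\frac1n\sum_i\big(s_i+r_i^{\lambda_i}\big),\qquad \Lambda=L+\frac{M^2}{\delta}.$$

By (4),

$$\bar f-\delta\le F^\delta\le\bar f.\tag{5}$$

Sample the term $s_i/n$ with probability $L/(n\Lambda)$ and the term $r_i^{\lambda_i}/n$ with probability $M^2/(n\delta w_i\Lambda)$. Assign the remaining probability to a zero function at the root. If $M=0$, the $r_i$ are constants and are neither smoothed nor sampled.

The root stores the triples. To evaluate $\Delta_b(x,y)$, take a minimum spanning tree of the root and the sampled agents in the metric $d$. Replace its edges by shortest paths, and take a spanning tree of their union. Send $x$ and $y$ down this tree, and sum the weighted gradient differences on the way back. This uses three messages per tree edge. The seed tells every agent its role. An exact gradient uses $2(n-1)$ messages on a spanning tree of $\mathcal G$.

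**Algorithm 2: Network method for (1)**

1. Set $\delta_0=LR^2+MR$, and let $x^0$ minimize $\langle\sum_i\nabla s_i(0),x\rangle$ over $X$.
2. Let $\delta_t=2^{-t}\delta_0$, and let $S\ge0$ be the least integer with $3\delta_S\le\epsilon$.
3. For $t=1,\ldots,S$, set $\delta=\delta_t$. Run Algorithm 1 on $F^{\delta}$ from $x^{t-1}$ with $T=24+\lceil12\sqrt{\Lambda R^2/\delta}\rceil$, and call its output $x^t$.
4. Broadcast and return $x^S$.

## III. Convergence Analysis

### A. Preliminaries

**Proposition 1 (Size of the parameters).** *Every connected graph with $n\ge2$ satisfies*

$$\sqrt n/3\le\kappa_{\rm r}\le\kappa_{\rm s}\le2\sqrt{nD}.$$

*If $|B(v,\rho)|\ge c_0\rho^2$ for all $v$ and all $0<\rho\le D/4$, then $\kappa_{\rm s}\le4\sqrt{n/c_0}$.*

*Proof:* A $1$-partition consists of singletons, so $\kappa_{\rm r}\ge(n-1)^{3/2}/n\ge\sqrt n/3$. Hölder's inequality gives $\sum m_j^{2/3}\le(\sum m_j^{1/2})^{2/3}(\sum m_j)^{1/3}$. Hence $\kappa_{\rm r}\le\kappa_{\rm s}$.

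For $\rho\le D$, choose a maximal set of vertices at pairwise distance at least $\rho/2$. Their balls of radius $\rho/2$ cover $\mathcal V$, and their balls of radius $\rho/4$ are disjoint. This gives a $\rho$-partition with at most $n/\min_v|B(v,\rho/4)|$ blocks. By Cauchy–Schwarz, $H_{1/2}(\rho)$ is at most the square root of that number. Connectivity gives $|B(v,\rho/4)|\ge\rho/4$, and the growth hypothesis gives $|B(v,\rho/4)|\ge c_0\rho^2/16$. Both upper bounds follow. ∎

**Lemma 1 (Cost of a batch).** *For the sampling in Section II-C, the tree used to evaluate $\Delta_b$ has at most $\Gamma\sqrt{b/\Lambda}$ edges in expectation, where*

$$\Gamma=4J\kappa_{\rm s}\sqrt L+6J^{3/2}\kappa_{\rm r}M/\sqrt\delta.$$

*Proof:* Let $\rho=2^{k-1}$, and let $C_0$ be the uncharged block of the partition defining $\mathcal Q_{a,k}$. If $|C_0|>n/2$, the choice of $o$ gives $|B(o,\rho)|>n/2$. These two sets then intersect, so $C_0\subseteq B(o,2\rho)$ and this block is removed. If $|C_0|\le n/2$, subadditivity of $t\mapsto t^a$ gives $m(C_0)^a\le H_a(\rho)$. In both cases $\sum_{C\in\mathcal Q_{a,k}}m(C)^a\le2H_a(\rho)$. Therefore

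$$2^k\sum_{C\in\mathcal Q_{1/2,k}}m(C)^{1/2}\le4\kappa_{\rm s},\qquad 2^kZ_k^{3/2}\le6\kappa_{\rm r}.\tag{6}$$

For $A\subseteq\mathcal V$, join two points of $A\cup\{o\}$ when their distance is at most $t$, and let $c_t$ be the number of components. By Kruskal's algorithm, a minimum spanning tree of $A\cup\{o\}$ has length $\sum_{t=0}^\infty(c_t-1)$. For $t\ge2^k-1$, the number $c_t-1$ is at most the number of blocks of $\mathcal Q_{a,k}$ that meet $A$. For $t\ge2^J-1$, it is zero. Thus, for either value of $a$, the length is at most

$$\sum_{k=0}^{J-1}2^k\,\#\{C\in\mathcal Q_{a,k}:C\cap A\ne\emptyset\}.\tag{7}$$

The length for a union of two sets is at most the sum of their lengths, since both trees contain $o$. We may therefore treat the two kinds of sampled terms separately. A set of terms of total probability $q$ is hit with probability at most $\min\{1,bq\}\le\sqrt{bq}$.

The terms $s_i/n$ with $i\in C$ have total probability $Lm(C)/\Lambda$. By (6) and (7) with $a=\frac12$, they contribute at most $4J\kappa_{\rm s}\sqrt{bL/\Lambda}$.

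For $i\in C\in\mathcal Q_{2/3,k}$, we have $1/w_i\le JZ_km(C)^{1/3}$. The smoothed terms in $C$ thus have total probability at most $M^2JZ_km(C)^{4/3}/(\delta\Lambda)$. They contribute at most

$$M\sqrt{\frac{bJ}{\delta\Lambda}}\sum_{k=0}^{J-1}2^kZ_k^{3/2}\le6J^{3/2}\kappa_{\rm r}M\sqrt{\frac b{\delta\Lambda}}.\qquad∎$$

For the general sum $F$ of Section II-B, write $V(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The variance of a random vector means its expected squared distance from its mean.

**Lemma 2 (Variance).** *For all $x,y,y'$,*

$$\operatorname{Var}\Delta_b(x,y)\le\frac{2\Lambda V(y,x)}b,\qquad \operatorname{Var}\Delta_b(y',y)\le\frac{2\Lambda^2\|y'-x\|^2+4\Lambda V(y,x)}b.$$

*Proof:* Let $W(x,y)=\sum_{\pi_\nu>0}\pi_\nu^{-1}\|\nabla F_\nu(x)-\nabla F_\nu(y)\|^2$. Independence gives $\operatorname{Var}\Delta_b(x,y)\le W(x,y)/b$. The standard inequality for smooth convex functions [20] reads

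$$\|\nabla F_\nu(x)-\nabla F_\nu(y)\|^2\le2\Lambda\pi_\nu\big[F_\nu(y)-F_\nu(x)-\langle\nabla F_\nu(x),y-x\rangle\big].$$

Hence $W(x,y)\le2\Lambda V(y,x)$. Finally, $W(y',y)\le2W(y',x)+2W(x,y)$ and $W(y',x)\le\Lambda^2\|y'-x\|^2$. ∎

### B. Convergence of the Multilevel Method

The estimate $g$ is conditionally biased, because an error created at level $\ell$ is reused for about $2^\ell$ iterations. That error is nevertheless uncorrelated with the stored point $z_\ell$. Mixing the $z_\ell$ controls the subsequent movement away from this point, and mixing the $y_\ell$ controls the size of the error.

**Theorem 1.** *Let $F$ be as in Section II-B, let $u$ minimize $F$ over $X$, and put $\Phi(y)=F(y)-F(u)$. Algorithm 1 satisfies*

$$\mathbb E\,\Phi(\hat y)\le\frac18\Phi(y^0)+\frac{36\Lambda\|y^0-u\|^2}{T^2}.$$

*Proof:* All iterates lie in $X$. The parameters satisfy $\tau\le\frac12$ and

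$$\theta_0\ge\frac12,\qquad \sum_{\ell=0}^J2^\ell\theta_\ell\le\frac32,\qquad \frac1{b_0}\le\frac{\theta_0}2,\qquad \frac1{\theta_\ell b_\ell}\le\frac{\theta_{\ell+1}}2\quad(\ell<J).\tag{8}$$

Consider one iteration, and define

$$E(y,z)=(1-\tau)\Phi(y)+2\Lambda\tau^2\|z-u\|^2,$$

$$\mathcal D=\sum_\ell\theta_\ell V(y_\ell,x),\qquad \mathcal S=\sum_\ell\theta_\ell\|z^+-z_\ell\|^2\ge\|z^+-\bar z\|^2.$$

*Step 1: A deterministic inequality.* We have $y^+-x=\tau(z^+-\bar z)$. Apply the descent inequality at $x$, expand $y^+$ as a convex combination, and use $V(u,x)\ge0$. This gives

$$\Phi(y^+)\le(1-\tau)\Big(\sum_\ell\theta_\ell\Phi(y_\ell)-\mathcal D\Big)+\tau\langle\nabla F(x),z^+-u\rangle+\frac{\Lambda\tau^2}2\mathcal S.$$

The projection step gives

$$\begin{aligned}\tau\langle g,z^+-u\rangle&\le4\Lambda\tau^2\langle\bar z-z^+,z^+-u\rangle\\&=2\Lambda\tau^2\Big(\sum_\ell\theta_\ell\|z_\ell-u\|^2-\|z^+-u\|^2-\mathcal S\Big).\end{aligned}$$

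Let $\mathcal A=\tau\Phi(y^+)+E(y^+,z^+)-\sum_\ell\theta_\ell E(y_\ell,z_\ell)$. Combining the two inequalities yields

$$\mathcal A\le-\frac12\mathcal D-\frac32\Lambda\tau^2\mathcal S-\tau\langle g-\nabla F(x),z^+-u\rangle.\tag{9}$$

*Step 2: The stored errors.* For $\ell<J$, put

$$e_\ell=[h_\ell-\nabla F(y_\ell)]-[h_{\ell+1}-\nabla F(y_{\ell+1})].$$

Since $h_J=\nabla F(y_J)$ always holds,

$$g-\nabla F(x)=\xi+\sum_{\ell<J}e_\ell,$$

where $\xi$ is the fresh centered sampling error in line 2. The pair $(e_\ell,z_\ell)$ evolves in one of three ways.

- If $\ell^*<\ell$, which has probability $1-2^{-\ell}$, the pair is unchanged.
- If $\ell^*=\ell$, which has probability $2^{-\ell-1}$, then $z_\ell$ becomes $z^+$. The vector $e_\ell$ becomes the centered error of line 5, which is sampled after $z^+$ is known.
- If $\ell^*>\ell$, then $e_\ell$ becomes zero.

Each iteration therefore multiplies $\mathbb E\langle e_\ell,z_\ell-u\rangle$ by $1-2^{-\ell}$. This expectation starts at zero, so at every iteration

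$$\mathbb E\langle e_\ell,z_\ell-u\rangle=0,\qquad \mathbb E\langle\xi,\bar z-u\rangle=0.\tag{10}$$

Here and below, expectations are unconditional. Let $e_\ell^+$ denote the updated error. The same three cases and Lemma 2 give

$$2^\ell\,\mathbb E\big[\|e_\ell^+\|^2-\|e_\ell\|^2\big]\le-\mathbb E\|e_\ell\|^2+\frac1{b_\ell}\mathbb E\big[\Lambda^2\tau^2\mathcal S+2\Lambda V(y_{\ell+1},x)\big].\tag{11}$$

*Step 3: A potential function.* Young's inequality gives

$$-\tau\langle\xi,z^+-\bar z\rangle\le\frac{\Lambda\tau^2}2\mathcal S+\frac{\|\xi\|^2}{2\Lambda},$$

$$-\tau\sum_{\ell<J}\langle e_\ell,z^+-z_\ell\rangle\le\frac{\Lambda\tau^2}2\mathcal S+\sum_{\ell<J}\frac{\|e_\ell\|^2}{2\Lambda\theta_\ell}.$$

By Lemma 2 and (8), $\mathbb E\|\xi\|^2/(2\Lambda)\le\frac{\theta_0}2\mathbb EV(y_0,x)$. Thus (9) and (10) imply

$$\mathbb E\mathcal A\le\mathbb E\Big[-\frac12\sum_{\ell\ge1}\theta_\ell V(y_\ell,x)-\frac{\Lambda\tau^2}2\mathcal S+\sum_{\ell<J}\frac{\|e_\ell\|^2}{2\Lambda\theta_\ell}\Big].\tag{12}$$

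Define the nonnegative potential

$$\Psi=\sum_{\ell=0}^J2^\ell\theta_\ell E(y_\ell,z_\ell)+\sum_{\ell<J}\frac{2^\ell\|e_\ell\|^2}{2\Lambda\theta_\ell}.$$

Level $\ell$ is overwritten with probability $2^{-\ell}$, independently of the state and of $(y^+,z^+)$. The first sum therefore changes in expectation by $\mathbb E[\mathcal A-\tau\Phi(y^+)]$. By (11) and (8), the second changes in expectation by at most

$$\mathbb E\Big[-\sum_{\ell<J}\frac{\|e_\ell\|^2}{2\Lambda\theta_\ell}+\frac{\Lambda\tau^2}4\mathcal S+\frac12\sum_{\ell\ge1}\theta_\ell V(y_\ell,x)\Big].$$

Together with (12), this proves $\mathbb E\Psi^+\le\mathbb E\Psi-\tau\mathbb E\Phi(y^+)$.

Initially $\Psi\le\frac32\big(\Phi(y^0)+2\Lambda\tau^2\|y^0-u\|^2\big)$. Sum over the iterations, divide by $\tau T=12$, and apply convexity to $\hat y$. ∎

### C. Message Complexity of the Network Method

**Theorem 2.** *Under Assumption 1, on every static connected graph and in every dimension, Algorithm 2 has expected error at most $\epsilon$. Its expected number of messages is*

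$$O\Big(nJ+J^3\kappa_{\rm s}\sqrt{LR^2/\epsilon}+J^{7/2}\kappa_{\rm r}MR/\epsilon\Big).\tag{13}$$

*It performs $O(\omega)$ iterations and makes $O(nJ+J^2\sqrt n\,\omega)$ queries in expectation. Its budget is independent of $p$, so (13) bounds $N^*(\epsilon)$.*

*Proof:* By smoothness and the choice of $x^0$, its error is at most $LR^2/2+2MR\le3\delta_0$. Suppose that $x^{t-1}$ has expected error at most $3\delta_{t-1}=6\delta_t$. By (5), the optimality gaps of a point for $\bar f$ and for $F^{\delta_t}$ differ by at most $\delta_t$. Since $X$ has diameter $2R$, Theorem 1 bounds the expected error of $x^t$ by

$$\tfrac18\cdot7\delta_t+\delta_t+\delta_t\le3\delta_t.$$

This proves the accuracy claim.

In each stage $\delta\le\max\{LR^2,MR\}$. Hence $\Lambda R^2/\delta\ge1$ and $T\le37\sqrt{\Lambda R^2/\delta}$. By Lemma 1, an iteration sends in expectation at most

$$\frac{3\Gamma}{\sqrt\Lambda}\Big(\sqrt{b_0}+\sum_{\ell<J}2^{-\ell-1}\sqrt{b_\ell}\Big)+2^{-J}\cdot2n\le\frac{18J^2\Gamma}{\sqrt\Lambda}+2$$

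messages. Proposition 1 gives $\Gamma\ge\sqrt\Lambda$, so a stage costs $O(n+J^2\Gamma R/\sqrt\delta)$.

If $S\ge1$, then $\delta_S>\epsilon/6$. Summing geometric series gives $O(\omega)$ iterations, and a message count bounded by the last two terms of (13) plus $O(n(S+1))$. Moreover,

$$S\le3+2\log_2(1+\omega)\le3+J+3\omega/\sqrt n.$$

Thus $n(S+1)=O(nJ+\sqrt n\,\omega)$, which is absorbed in (13) by Proposition 1.

A batch requires at most $2\min\{b,2n\}\le2\sqrt{2nb}$ queries, and the same summation gives the query bound. Every iteration has $O(n)$ actions and all query points lie in $X$, so the budget does not depend on $p$. ∎

**Remark 1 (Load and latency).** No link carries more than six messages per iteration, even next to the root. A finite metric space has a spanning tree that is at most three times as long as a minimum one and at most doubles distances from the root [21]. Using such trees preserves (13) and gives $O(D(1+\omega))$ rounds in total.

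## IV. Lower Bounds

### A. Hidden Chains

Consider chains indexed by $j$, of lengths $K_j\ge1$, and let $\bar K=\sum_jK_j$. Each link $(j,t)$, $1\le t\le K_j$, is owned by a set of exactly $m_jn$ agents. We require that each agent owns links in at most two chains and never owns consecutive links of a chain.

Split $\mathbb R^p$ into $\bar K$ coordinate blocks of dimension $q$. Let $u_{j,t}$ be supported on its own block, with independent uniform entries $\pm q^{-1/2}$. These vectors are independent and orthonormal. Choose $\sigma>0$ with $\bar K\sigma^2\le R^2$, and put $\gamma=\sigma/(4\bar K)$. Define

$$\varphi_{j,1}(x)=\big(\sigma-\langle u_{j,1},x\rangle-\gamma\big)_+,\qquad \varphi_{j,t}(x)=\big(\langle u_{j,t-1}-u_{j,t},x\rangle-\gamma\big)_+\quad(t\ge2).$$

With sums taken over the links owned by agent $i$, consider the instances

$$\text{(R)}\quad s_i=0,\quad r_i=\sum\frac M{2\sqrt{K_j}}\varphi_{j,t};\qquad\qquad\text{(S)}\quad r_i=0,\quad s_i=\sum\frac L4\varphi_{j,t}^2.$$

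The links of one agent involve disjoint sets of the vectors $u_{j,t}$, and their subgradients have squared norm at most $2$. Both instances therefore satisfy Assumption 1. Their optimal value is zero, attained at $\sigma\sum u_{j,t}\in X$.

Call chain $j$ *finished* in an execution if some time-ordered sequence of its messages forms a walk that visits owners of $(j,1),\ldots,(j,K_j)$ in this order. A walk of length zero is allowed.

**Lemma 3.** *There is a dimension $p$, depending only on $n,Q,\bar K$, and $\sigma/R$, such that the following holds for every algorithm with budget $Q$. With probability at least $3/4$, its error is at least*

$$\sum_{j\text{ unfinished}}\frac{Mm_j\sigma}{4\sqrt{K_j}}\quad\text{on (R)},\qquad\qquad\sum_{j\text{ unfinished}}\frac{Lm_j\sigma^2}{16K_j}\quad\text{on (S)}.$$

*Proof:* Fix the seed. Extend the agents' rules to all histories, keeping the bounds on queries and outputs. For any fixed list of actions, define counters $P_{ij}$, initially zero.

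- A query by $i$ increases $P_{ij}$ by one if $i$ owns $(j,P_{ij}+1)$.
- A message replaces each counter of the receiver by the maximum of that counter and the sender's.

By induction, if some $P_{ij}$ reaches $K_j$, then chain $j$ is finished.

Define an *ideal execution* along this list. A query by $i$ is answered using only its links $(j,t)$ with $t\le P_{ij}+1$, where the counters are read before the query. By induction, the ideal history of $i$ depends only on the vectors $u_{j,t}$ with $t\le P_{ij}$. Its next query point or output $x$ is thus independent of every $u_{j,t}$ with $t>P_{ij}$. For such a vector, Hoeffding's inequality gives

$$\Pr\big(|\langle u_{j,t},x\rangle|\ge\gamma/2\big)\le2\exp\Big(-\frac{q\gamma^2}{8Q^2R^2}\Big).$$

There are at most $2(n^2+n)^Q$ lists of at most $Q$ actions. For large $q$, a union bound shows that, with probability at least $3/4$, all these inner products have absolute value below $\gamma/2$, simultaneously for all lists.

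On this event, every link omitted from an ideal answer vanishes near the query point $x$. An ideal proximal point differs from $x$ by a combination of the vectors in the retained links. Those vectors are orthogonal to the vectors in the agent's omitted links. The omitted links therefore vanish near the proximal point too, and by convexity it is the true proximal point. Hence all ideal answers are true answers. In particular, the actual execution agrees with the ideal execution along its own list, however that list was selected.

If chain $j$ is unfinished, the output $\hat x$ satisfies $|\langle u_{j,K_j},\hat x\rangle|<\gamma/2$. Telescoping gives

$$\sum_t\varphi_{j,t}(\hat x)\ge\sigma-\gamma/2-K_j\gamma\ge\sigma/2.$$

By Cauchy–Schwarz, $\sum_t\varphi_{j,t}(\hat x)^2\ge\sigma^2/(4K_j)$. Each link of the chain is owned by a fraction $m_j$ of the agents, and the claim follows. ∎

### B. A Lower Bound on Every Graph

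The parameters (2) are defined by coverings, whereas the chains must be placed on well-separated sets. At a maximizing scale, passing from one to the other loses only a constant.

**Lemma 4.** *Let $a\in\{\frac12,\frac23\}$, and let $8\rho$ attain the corresponding maximum in (2). There are vertices $v_0,\ldots,v_k$, with $k\ge1$ and pairwise distances at least $4\rho$, such that the balls $A_j=B(v_j,\rho)$ have nonincreasing sizes and*

$$Z:=\sum_{j=1}^km(A_j)^a\ge2^{-11}H_a(8\rho).$$

*Proof:* Among the vertices not yet covered, choose $v_j$ to maximize $|B(v_j,\rho)|$. Let $C_j$ consist of the uncovered vertices of $B(v_j,4\rho)$, mark them covered, and repeat. The centers have the required separation, and the sizes $|A_j|$ are nonincreasing. The sets $C_j$ form an $8\rho$-partition, and $|B(v,\rho)|\le|A_j|$ for $v\in C_j$.

Take a partition attaining $H_a(\rho)$. Let $C'_0$ be its uncharged block and $C'(v)$ the block containing $v$. Call $j\ge1$ *heavy* if $|C_j|>2^{15}|A_j|$. For heavy $j$ and $v\in C_j$,

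$$|C'(v)|\le|B(v,\rho)|<2^{-15}|C_j|.$$

In particular, $C'_0$ contains less than half of $C_j$. Since $1-a\ge\frac13$,

$$|C_j|^a\le2\sum_{v\in C_j\setminus C'_0}|C_j|^{a-1}\le\frac1{16}\sum_{v\in C_j\setminus C'_0}|C'(v)|^{a-1}.$$

Summing gives $\sum_{j\text{ heavy}}m(C_j)^a\le H_a(\rho)/16$. Because $8\rho$ is a maximizing scale, $H_a(\rho)\le8H_a(8\rho)$. The indices $j\ge1$ that are not heavy therefore contribute at least $H_a(8\rho)/2>0$ to $\sum_{j\ge1}m(C_j)^a$. For each of them, $m(C_j)^a\le2^{10}m(A_j)^a$. ∎

**Theorem 3.** *In the model of Section II-A, for every static connected graph and all parameters in Assumption 1,*

$$n+N^*(\epsilon)\ge c\Big(n+\kappa_{\rm s}\sqrt{LR^2/\epsilon}+\kappa_{\rm r}MR/\epsilon\Big),$$

*where $c>0$ is universal.*

*Proof:* We bound the two accuracy-dependent terms separately, skipping a term if it is zero. Use $a=\frac23$ for instance (R) and $a=\frac12$ for instance (S). Take $\rho,A_j,Z$ from Lemma 4, and put $m_j=m(A_j)$. Define

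$$\beta=\frac{MR\sqrt Z}{16\epsilon}\quad\text{for (R)},\qquad \beta=\frac18\sqrt{\frac{LR^2}\epsilon}\quad\text{for (S)},$$

$$K_j=\lfloor\beta m_j^a\rfloor\quad(1\le j\le k),\qquad \sigma=\frac R{\sqrt{\beta Z}}.$$

Give the odd links of chain $j$ to $A_j$. Give its even links to a subset of $A_{j-1}$ of size $|A_j|$. This meets the ownership requirements, and $\bar K\sigma^2\le R^2$. Chains of length zero are omitted and counted as finished. If all chains have length zero, take the zero instance and let the event below be the whole probability space.

Consider an algorithm with expected error at most $\epsilon$, in the dimension given by Lemma 3. Let $N$ be its number of messages, let $U=\sum_{j\text{ unfinished}}K_j$, and let $\Omega$ be the event in that lemma. Substituting $m_j\ge(K_j/\beta)^{1/a}$ shows, for either instance, that the error on $\Omega$ is at least $4\epsilon U/(\beta Z)$. Hence

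$$\mathbb E[U\mathbf 1_\Omega]\le\beta Z/4.\tag{14}$$

A walk from $A_j$ to $A_{j-1}$ starts at distance less than $\rho$ from $v_j$ and ends at distance greater than $3\rho$. It has a sender at each integer distance from $\lceil\rho\rceil-1$ to $\lceil2\rho\rceil-1$. It therefore uses at least

$$h:=\lceil2\rho\rceil-\lceil\rho\rceil+1\ge\rho$$

messages sent from $B(v_j,2\rho)$. These balls are disjoint, so no message is charged to two chains. Each contains at least $h$ vertices, so $kh\le n$.

A finished chain requires $\lfloor K_j/2\rfloor$ such walks, disjoint in time. Consequently,

$$N\ge h\sum_{j\text{ finished}}\lfloor K_j/2\rfloor\ge\frac h2(\beta Z-2k-U)\ge\frac h2(\beta Z-U)-n.$$

Using $\Pr(\Omega)\ge\frac34$ and (14), we obtain $n+\mathbb EN\ge\rho\beta Z/4$. Some realization of the instance attains at least this average.

For (R), Lemma 4 gives $\rho Z^{3/2}\ge2^{-20}\kappa_{\rm r}$. For (S), it gives $\rho Z\ge2^{-14}\kappa_{\rm s}$. Substitute the two values of $\beta$ and combine the resulting bounds with $n+N^*\ge n$. ∎

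Theorems 2 and 3 together prove (3).

### C. Fixed Schedules

An algorithm has a *fixed schedule* if its list of actions depends on neither the seed nor the functions. Exchanging vectors on every link for a prescribed number of iterations is one such schedule. Define $N^*_{\rm fix}(\epsilon)$ as in Section II-A, allowing only fixed schedules. The next argument adapts the deterministic lower bound of [13] to messages.

**Theorem 4.** *For every static connected graph with $n\ge4$ and all parameters in Assumption 1, $n+N^*_{\rm fix}(\epsilon)=\Theta(n(1+\omega))$.*

*Proof:* For the upper bound, apply the accelerated projected gradient method [20] to $F^{\epsilon/2}$, with exact gradients computed on a spanning tree. Its error after $T$ iterations is $O(\Lambda R^2/T^2)$, so $O(1+\omega)$ iterations suffice.

For the lower bound, use one chain. Its length is $K=\lfloor MR/(64\epsilon)\rfloor$ for (R) and $K=\lfloor\sqrt{LR^2/\epsilon}/16\rfloor$ for (S). We show that $n+N\ge(K+1)n/8$, which is immediate if $K\le1$. Otherwise set $\sigma=R/\sqrt K$, and fix the dimension from Lemma 3.

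Let $b=\lfloor n/4\rfloor\ge n/8$. Divide the scheduled messages into consecutive groups of $b$, and split the agents into two halves $\mathcal V_0,\mathcal V_1$ of size at least $\lfloor n/2\rfloor$. Give link $t$ to $b$ agents of $\mathcal V_{t\bmod2}$ that send nothing in group $t$.

If the chain were unfinished, Lemma 3 would give expected error at least $\frac34\cdot2\epsilon>\epsilon$. So it is finished. Along the finishing walk, the message that leaves the owner of link $t$ cannot belong to group $t$. By induction it belongs to a group of index at least $t+1$. Taking $t=K-1$ gives $N>(K-1)b$, which proves the claim. ∎

## V. Examples and Special Cases

### A. Particular Networks

The table gives both parameters up to universal constants.

| Network | $\kappa_{\rm s}$ | $\kappa_{\rm r}$ |
|---|---|---|
| Complete graph, star, or square grid | $\sqrt n$ | $\sqrt n$ |
| Path | $n$ | $n$ |
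| Two or more paths of length $\ell$ joined at a hub | $\sqrt{n\ell}$ | $\sqrt{n\ell}$ |
| Clique with a tail of $\ell\le n/2$ vertices | $\sqrt n+\ell^{3/2}/\sqrt n$ | $\sqrt n+\ell^2/n$ |

The first row follows from Proposition 1, with $c_0=\frac12$ for the grid. That proposition also gives the upper bounds in the next two rows. For the last upper bound and an integer $\rho\ge2$, leave the clique uncharged and cut the tail into $\lceil\ell/\rho\rceil$ segments of at most $\rho$ vertices.

For the lower bounds, suppose that $k\ge2$ sets, each of mass at least $m_0$, have pairwise distances at least $\rho$. A block of a $\rho$-partition meets at most one of them, so subadditivity gives $H_a(\rho)\ge(k-1)m_0^a$. Apply this to the end thirds of the path, to the outer halves of the legs, and to the clique and the outer half of its tail.

Thus a square grid needs no more messages than a complete graph, up to the logarithmic factor and the additive $n$ in (3), despite having diameter of order $\sqrt n$. The last row shows that the smooth and nonsmooth terms need different parameters: for $\ell\asymp n^{3/4}$, they have orders $n^{5/8}$ and $n^{1/2}$.

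### B. Private Constraints

Suppose that agent $i$ has a nonempty closed convex constraint set $X_i$. Take $r_i=M\operatorname{dist}(\cdot,X_i)$, whose proximal map needs one projection. Write $\bar s=\frac1n\sum_is_i$. Assume that the constrained problem has a solution $x^*$ with normal vectors $g_i$ to $X_i$ at $x^*$ such that $\|g_i\|\le M/2$ and $\nabla\bar s(x^*)+\frac1n\sum_ig_i=0$. Convexity gives

$$\bar s(x)-\bar s(x^*)\ge-\frac M{2n}\sum_i\operatorname{dist}(x,X_i).$$

Hence $x^*$ solves (1). In expectation, the output of Algorithm 2 exceeds $\bar s(x^*)$ in objective by at most $\epsilon$, and its average distance to the sets $X_i$ is at most $2\epsilon/M$.

### C. Strongly Convex Smooth Problems

Suppose that $r_i=0$ and that $\bar s$ is $\mu$-strongly convex. In Theorem 1 we then have $\Lambda=L$ and $\|y^0-u\|^2\le2\Phi(y^0)/\mu$. With $T=24\lceil\sqrt{L/\mu}\rceil$, each run of Algorithm 1 divides the expected error by at least four. By the count in Theorem 2, each run sends $O(n+J^3\kappa_{\rm s}\sqrt{L/\mu})$ messages in expectation.

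## VI. Conclusion

For convex composite problems with Lipschitz private nonsmooth terms, two covering parameters determine the dimension-independent message complexity of every static connected network, up to an additive $n$ and a factor $O(\log^{7/2}n)$. On graphs with at least quadratic volume growth and at high accuracy, randomized communication saves a factor of $\sqrt n$, up to logarithms, over every fixed schedule.

The constants have not been optimized, and we have not tested the method numerically. It remains open whether the logarithmic gap can be closed, and whether the same message bounds can be attained without a coordinating agent or knowledge of the graph.
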